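# How much nonlinearity does shape preservation require? Minimax rates for density–distribution estimators of degree $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cosma, Scaillet and von Sachs estimate a function that is a density in $d$ variables and a distribution function in one more. Their linear wavelet estimator is non-negative, monotone and of unit mass without post-processing. We determine what is gained by keeping these properties and allowing each term of the estimator to involve $k$ of the $T$ observations. We assume periodic covariates, a joint density between $1/2$ and $2$, and Hölder smoothness $s>2$ in the density variables. Put $\gamma=d(s-2)/(s+d)$. For $k\le T^\kappa$ with $\kappa<d/\{4(d+4+\gamma)\}$, the minimax $L_p(\mathscr L_q)$ risk, $1\le p\le\infty$, $1<q\le2$, equals $(Tk^\gamma)^{-2/(d+4)}$ up to a factor $\exp\{O(\sqrt{\log T})\}$. The lower bound holds for independent data, and the upper bound holds under the dependence assumptions of those authors. In particular, no such estimator of degree $T^{o(1)}$ improves on the exponent of linear wavelets. By contrast, degree $O(\log T)$ gives a polynomial improvement if the distribution variable is removed or, for independent data, if the mass is left free.

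**Keywords:** Shape preserving estimation, minimax lower bound, saturation, $U$-statistics, wavelets, strong mixing.

**AMS classification:** 62G05, 62G07, 62C20, 41A17.

## 1 Introduction

An estimator of a probability density function (pdf) or a cumulative distribution function (cdf) should be a function of the same kind as its target. Cosma, Scaillet and von Sachs (2005), hereafter CSvS, build on Dechevsky and Penev (1997, 1998) to obtain wavelet estimators with this property for time series. Motivated by conditional quantiles, they study

$$F(x,y)=\int_{-\infty}^y f(x,v)\,dv,$$

which is a pdf in $x$ and a cdf in $y$. Their estimator is linear and positive, so its bias is at best of second order. With $d$ density variables this leads to the rate $T^{-2/(d+4)}$, whereas $s>2$ derivatives would allow $T^{-s/(2s+d)}$.

In this paper we ask how far the rate can be improved without the pre- and post-processing that CSvS set out to avoid. We admit every estimator that is a sum of arbitrary functions of at most $k$ observations, and we call $k$ its degree. This covers all polynomials of degree $k$ in empirical wavelet coefficients, at any number of resolution levels. Degree one contains the CSvS estimator, and degree $T$ contains every estimator. For the class of functions described in Section 2, our contributions are

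- a lower bound for all shape preserving estimators of degree $k$, valid up to an explicit power of $T$, which shows that subpolynomial degree cannot improve the exponent $2/(d+4)$;
- corrections of the wavelet estimator that preserve its shape exactly and attain this bound up to a subpolynomial factor, for dependent data;
- two examples showing that the obstruction needs both the unit mass constraint and the cdf variable, although that variable has no effect on the rates of CSvS.

Second order saturation of positive *linear* operators goes back to Korovkin (1960). Devroye and Penrod (1984) prove a lower bound of order $T^{-2/5}$ for non-negative kernel estimators. Nonlinear methods avoid this barrier. Terrell and Scott (1980) keep positivity and give up the unit integral. Gajek (1986) and Glad et al. (2003) repair a higher order density estimate afterwards, and Chernozhukov et al. (2009) restore monotonicity by rearrangement. Penev and Dechevsky (1997) and Pinheiro and Vidakovic (1997) estimate the square root of the density. These works do not quantify the nonlinearity that is needed, and we know of no published lower bound for the present problem beyond the linear case.

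Our notion of degree is the coordinate degree of Hopkins (2018) and Kunisky (2024). Applying Markov's inequality to a probability that depends polynomially on the input is the polynomial method of Nisan and Szegedy (1994) and Beals et al. (2001). One of our constructions uses the amplitude amplification polynomial of Brassard et al. (2002), purely as an algebraic device.

Section 2 describes the set-up. Section 3 gives the lower bound and Section 4 the matching estimators. Section 5 examines the role of the constraints, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries on shape preserving estimators of bounded degree

We observe $Z_i=(X_i,Y_i)$, $1\le i\le T$, from a stationary process with values in $\Omega\times[0,1]$. Here $\Omega=\mathbb R^d/\mathbb Z^d$, a choice that removes boundary and tail effects.

Fix $L>0$ and $s=s_0+s_1>2$, with $s_0$ an integer and $0<s_1\le1$. For $g$ on $\Omega$, let $|g|_s$ be the largest of the supremum norms of its derivatives of orders $1,\dots,s_0$ and the $s_1$-Hölder constants of those of order $s_0$. The density $f$ of $Z_i$ belongs to

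$$\mathcal F=\Big\{f:\ \tfrac12\le f\le2,\ \int f=1,\ \sup_y|F(\cdot,y)|_s\le L\Big\},\qquad F(x,y)=\int_0^yf(x,v)\,dv .$$

As in CSvS, smoothness is measured in $x$, uniformly in $y$. For a fixed $M\ge1$ we assume the following.

**Assumption 1.** If $g$ is bounded, $\mathbb Eg(Z_0)=0$ and $j\ge1$, then $\mathbb E|g(Z_0)g(Z_j)|\le M(\mathbb E|g(Z_0)|)^2$.

**Assumption 2.** The strong mixing coefficients satisfy $\sum_{j\ge N}\alpha(j)\le M/N$ for all $N\ge1$.

The first is Assumption 1 of CSvS, and the second follows from their Assumption 2. Independent data satisfy both. We also use their risk,

$$\mathcal R(\hat F)=\sup_{0\le y\le1}\Big\|\big(\mathbb E|\hat F(\cdot,y)-F(\cdot,y)|^q\big)^{1/q}\Big\|_{L_p(\Omega)},\qquad1\le p\le\infty,\quad1<q\le2 .$$

**Definition 1.** A measurable estimator $\hat F$ is *shape preserving* if, for every sample, $\hat F(x,\cdot)$ is non-negative, non-decreasing and right-continuous for each $x$, and $\int_\Omega\hat F(x,1)\,dx=1$.

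**Definition 2.** A statistic has *degree at most $k$* if it can be written as $\sum_{|I|\le k}g_I((Z_i)_{i\in I})$, where $I$ runs over subsets of $\{1,\dots,T\}$. An estimator has degree at most $k$ if $\hat F(x,y)$ does for every $(x,y)$.

Let $R_T(k)$ be the infimum, over shape preserving estimators of degree at most $k$, of the supremum of $\mathcal R$ over processes satisfying Assumptions 1 and 2 with $f\in\mathcal F$. Put

$$\gamma=\frac{d(s-2)}{s+d},\qquad\kappa_0=\frac d{4(d+4+\gamma)},\qquad\lambda=\min\{k,\sqrt{\log T}\}.$$

In the bivariate case $d=1$ we have $\gamma=(s-2)/(s+1)$ and $\kappa_0>1/24$.

Positive constants $c,C,T_0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,s,L,M,q$ and the exponent $\kappa$ below. We write $\|\xi\|_{\mathscr L_q}=(\mathbb E|\xi|^q)^{1/q}$.

## 3 A lower bound for multivariate cdf-pdf estimation

The mass that a shape preserving estimator gives to a set lies in $[0,1]$. The first lemma records how this restricts a statistic of low degree.

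**Lemma 1.** *Let $G$ be a measurable statistic of degree at most $k$ with values in $[0,1]$. Let $m(g)$ be its expectation for independent observations with density $g$. Then $m$ extends to a polynomial of degree at most $k$ on the affine space of integrable functions with integral one, and the following hold.*

*(i) If $g$ is a density and $\int\delta=0$, the coefficient of $z^i$ in $m(g+z\delta)$ has modulus at most $(4k^2\|\delta\|_1)^i$.*

*(ii) If $g,\phi$ are densities and $w(\eta)=m((1-\eta)g+\eta\phi)$, then*
$$|w(\eta)-w(0)-\eta w'(0)|\le2k^4\eta^2\quad(0\le\eta\le1),\qquad w'(0)\ge-3k^2\sqrt{w(0)} .$$

**Theorem 1.** *Let $0<\kappa<\kappa_0$, $T\ge T_0$ and $1\le k\le T^\kappa$. For independent observations, every shape preserving estimator of degree at most $k$ satisfies*

$$\sup_{f\in\mathcal F}\mathcal R(\hat F)\ge e^{-C\lambda}\,(Tk^\gamma)^{-2/(d+4)}. \tag{3.1}$$

*This remains true if the total mass is only required to be at most one.*

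Let us explain the exponent. The class $\mathcal F$ allows $f$ to vary by a constant on a cell of width $u$ in $x$ and height $u^s$ in $y$. Such a cell has probability of order $u^{s+d}$. If this is much less than $k^{-2}$, part (i) of Lemma 1 says that the mean of the estimator is nearly a polynomial of very low degree in the shape of $f$ on the cell. Accuracy on $\mathcal F$ then extrapolates to shapes that touch zero, where positivity costs a bias $b^2u^{s-2}$ at bandwidth $b$.

An estimator could try to use a very small $b$ and cancel the resulting noise between different values of $y$. Part (ii) rules this out, because it says that the influence of an observation on a small set is almost non-negative. Balancing $b^2u^{s-2}$ against $(Tb^d)^{-1/2}$ with $u^{s+d}=k^{-2}$ gives the rate in (3.1).

## 4 Shape preserving estimation from dependent data

### 4.1 Correcting the wavelet estimator

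Take the B-spline $\varphi(x)=\prod_{i\le d}(1-|x_i|)_+$ as both primal and dual scaling function. For a dyadic $b$, let $A$ be the operator on $\Omega$ whose kernel is the periodic version of

$$A(x,v)=b^{-d}\sum_{l\in\mathbb Z^d}\varphi(x/b-l)\varphi(v/b-l).$$

The corresponding wavelet estimator, without smoothing in $y$, is

$$P(x,y)=\frac1T\sum_{i=1}^TA(x,X_i)\mathbf 1\{Y_i\le y\}.$$

We mix $P$ with a coarser estimator whose bias has the opposite sign. Fix a smooth $K$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,s_0$. Write $K_u=u^{-d}K(\cdot/u)$, and use the same symbol for the convolution operator on $\Omega$. For $2b\le u\le1/8$ put

$$\omega=\frac{b^2}{u^2},\qquad H=K_u+\frac{1-\omega}{\omega}(I-A)K_u,$$

and let $H(x,v)$ be the kernel of $H$. Partition $[0,1]$ into right-closed intervals $J$ of length $t$, the first of which contains $0$. Set

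$$U_J(x)=\frac1T\sum_{i=1}^TH(x,X_i)\mathbf 1\{Y_i\in J\}.$$

These increments may be negative, so we add corrections $D_J(x)$. With $D=\sum_JD_J$, the estimator is

$$\hat F(x,y)=\Big(1-\omega-\omega\int_\Omega D\Big)P(x,y)+\omega\sum_{J\subset[0,y]}\{U_J(x)+D_J(x)\}. \tag{4.1}$$

**Lemma 2.** *Let $k\ge2$, and let the $D_J$ be bounded, measurable and of degree at most $k-1$. Suppose that for every sample*
$$D_J\ge0,\qquad U_J+D_J\ge0,\qquad\omega\int_\Omega D\le\tfrac12 .$$
*Then (4.1) is shape preserving and has degree at most $k$. Under Assumptions 1 and 2, for all $f\in\mathcal F$ and all $(x,y)$,*
$$\|\hat F(x,y)-F(x,y)\|_{\mathscr L_2}\lesssim b^2u^{s-2}+(Tb^d)^{-1/2}+\omega t+\omega\sup_{x'}\|D(x')\|_{\mathscr L_2}. \tag{4.2}$$
*The term $\omega t$ is absent when $y=1$.*

### 4.2 Rates of convergence

Two explicit choices of $D_J$, given in Appendix B, yield the following result.

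**Theorem 2.** *(a) Let $0<\kappa<\kappa_0$, $T\ge T_0$ and $1\le k\le T^\kappa$. Then*

$$R_T(k)\le C\,T^{-2/(d+4)}\min\Big\{e^{-c\lambda},\Big(\frac{\log(ek)}k\Big)^{2\gamma/(d+4)}\Big\}.$$

*(b) For independent observations, $T\ge T_0$ and any $k\ge1$, there is a shape preserving estimator of degree at most $k$ with*

$$\sup_{f\in\mathcal F}\mathcal R(\hat F)\lesssim T^{-s/(2s+d)}+T^{-2/(d+4)}\Big(\frac{\log(ek)}k\Big)^{2\gamma/(d+4)}.$$

Theorems 1 and 2 combine at once.

**Corollary 1.** *(i) For $T\ge T_0$ and $1\le k\le\exp(\sqrt{\log T})$,*
$$e^{-C\lambda}\le T^{2/(d+4)}R_T(k)\le Ce^{-c\lambda}.$$
*(ii) For $k=\lfloor T^\kappa\rfloor$ with $0<\kappa<\kappa_0$,*
$$R_T(k)=T^{-2(1+\kappa\gamma)/(d+4)+o(1)}.$$
*Both statements also hold when the model is restricted to independent observations.*

Thus a fixed degree can only change the constant in the rate of $P$. The gain grows exponentially in $k$ until $k$ reaches $\sqrt{\log T}$. Its logarithm then stays of order $\sqrt{\log T}$ until $k$ reaches $\exp(\sqrt{\log T})$. In particular, a factor of the form $e^{-C\lambda}$ cannot be omitted from (3.1). At polynomial degrees in the stated range, the sample size is in effect multiplied by $k^\gamma$.

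**Remark 1.** Since $\kappa_0<1/4<(s+d)/(4s+2d)$, the rate in (ii) is always slower than $T^{-s/(2s+d)}$ by a power of $T$. For independent data, the least degree that attains $T^{-s/(2s+d)}$ lies between $T^{\kappa_0-o(1)}$ and $CT^{(s+d)/(4s+2d)}\log T$.

## 5 The role of the constraints

If positivity and monotonicity are dropped, a linear estimator based on $K_u$ has unit mass and attains $T^{-s/(2s+d)}$. Following the idea of Terrell and Scott (1980), we can drop the mass constraint instead.

**Proposition 1.** *For independent observations and $T\ge T_0$, there is an estimator of degree $O(\log T)$, non-negative and non-decreasing in $y$ for every sample, with $\sup_{f\in\mathcal F}\mathcal R\lesssim T^{-s/(2s+d)}$.*

We can also keep all the constraints and remove the cdf variable.

**Proposition 2.** *Under Assumptions 1 and 2 and for $T\ge T_0$, there is an estimator $\hat f_X$ of degree $O(\log T)$ that is a density on $\Omega$ for every sample and satisfies*
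$$\sup_x\|\hat f_X(x)-F(x,1)\|_{\mathscr L_2}\lesssim T^{-2/(d+4)-c},$$
*uniformly over the model.*

The marginal cdf is estimated at the parametric rate by the empirical cdf, which has degree one. So at logarithmic degree each marginal can be estimated polynomially faster than $T^{-2/(d+4)}$, while by Theorem 1 the combined function $F$ cannot.

## 6 Conclusion

For the class $\mathcal F$, we have shown the following.

1. The exponent of the linear wavelet method is optimal among all shape preserving estimators of subpolynomial degree.
2. For polynomial degrees below $T^{\kappa_0}$ the optimal exponent is explicit, and it is the same for independent data and under the assumptions of CSvS.
3. The barrier arises from imposing unit mass on a function that is both a pdf and a cdf.

We have not determined the optimal exponent for all degrees above $T^{\kappa_0}$. Our estimators use the value of $s$. The lower bound rests on independent pairs, so it does not address the smaller model in which $X_i=Y_{i-1}$.

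# APPENDICES

## A Proofs for Section 3

We use Markov's inequality: a polynomial $w$ of degree at most $k$ on an interval of length $a$ satisfies $\|w'\|_\infty\le2k^2a^{-1}\|w\|_\infty$ (DeVore and Lorentz (1993), Chapter 4).

**Proof of Lemma 1.** Fix a point $z^\circ$. Let $G^{I}$ be $G$ with all observations outside $I$ replaced by $z^\circ$, and put $G_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}G^{I'}$. Then $G=\sum_IG_I$, and $G$ has degree at most $k$ if and only if $G_I=0$ for all $|I|>k$. This criterion also shows that integration over a parameter does not raise the degree. The $G_I$ are bounded and measurable, so $m(g)=\sum_{|I|\le k}\int G_I\,g^{\otimes I}$ is the required extension.

(i) Write $\delta=\beta(\phi_+-\phi_-)$, with densities $\phi_\pm$ and $\beta=\|\delta\|_1/2$. The polynomial
$$\Pi(a,a')=m\big((1-a-a')g+a\phi_++a'\phi_-\big)$$
takes values in $[0,1]$ on $[0,1/2]^2$. By Markov's inequality, each partial derivative of order $i$ is at most $(4k^2)^i$ in modulus there. Since $m(g+z\delta)=\Pi(\beta z,-\beta z)$, its $i$-th derivative at zero is at most $(8k^2\beta)^i$ in modulus.

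(ii) Markov's inequality gives $|w''|\le4k^4$ on $[0,1]$, which proves the first claim. Hence $0\le w(0)+\eta w'(0)+2k^4\eta^2$ on $[0,1]$. Take $\eta=\sqrt{w(0)}/k^2$, or let $\eta\downarrow0$ if $w(0)=0$. □

**Proof of Theorem 1.** It suffices to treat $p=1$. Let $\varepsilon$ be the left side of (3.1), and put $e_f(x,y)=\|\hat F(x,y)-F(x,y)\|_{\mathscr L_q}$. Then $\int e_f(x,y)\,dx\le\varepsilon$ for all $y$ and all $f\in\mathcal F$.

*A. Choice of scales.* Put $\ell=\sqrt{\log T}$. If $k\le\ell$, take $u=1$ and $j=k$. Otherwise take
$$u=1/\lceil(k^2e^\ell)^{1/(s+d)}\rceil,\qquad j=\lceil8\ell\rceil .$$
In both cases $j\lesssim\lambda$. Define
$$t=\frac1{2\lceil u^{-s}\rceil},\qquad\rho=(Tu^{2(s-2)})^{-1/(d+4)},\qquad\varepsilon_0=\rho^2u^{s-2}=(T\rho^d)^{-1/2}.$$
Then
$$1\ge\varepsilon_0=T^{-2/(d+4)}u^{d(s-2)/(d+4)}\ge e^{-C\lambda}(Tk^\gamma)^{-2/(d+4)}. \tag{A.1}$$
Since $u^{-(s+d)}\lesssim k^2e^\ell$ and $\kappa<\kappa_0$,
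$$(k^4\rho^d)^{d+4}\lesssim k^{4(d+4+\gamma)}e^{2\gamma\ell}T^{-d}\le T^{-c}. \tag{A.2}$$
In particular $(\rho/u)^d\lesssim\rho^dk^2e^\ell\to0$.

*B. The family of densities.* Partition $\Omega$ into cubes $Q$ of side $u$ and centre $x_Q$. For $1\le l\le1/(2t)$ put
$$J_l=((2l-2)t,(2l-1)t],\qquad J_l'=J_l+t .$$
Fix a smooth $\chi$ with $0\le\chi\le1$, supported inside $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For $\theta=(\theta_0,\theta',\theta'')\in\mathbb R\times\mathbb R^d\times\mathbb R$ let
$$a_\theta(v)=\chi(v)\,(\theta_0+\theta'\cdot v+\theta''|v|^2).$$
Consider
$$f(x,y)=1+\sum_{Q,l}a_{\theta_{Q,l}}\Big(\frac{x-x_Q}u\Big)\{\mathbf 1_{J_l}(y)-\mathbf 1_{J_l'}(y)\}. \tag{A.3}$$
This function has integral one, and $F(x,1)=1$. For each $y$, the function $F(\cdot,y)-y$ is a sum of disjointly supported bumps, multiplied by a number in $[0,t]$, and $t\le u^s$. Hence $f\in\mathcal F$ whenever all $\theta_{Q,l}$ lie in $\Theta=[-c_0,c_0]^{d+2}$, for a small constant $c_0$. As a prior, let the $\theta_{Q,l}$ be independent and uniform on $\Theta$.

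Let $\mathcal X$ be the union of the cubes $x_Q+[-u/8,u/8]^d$, which has volume $4^{-d}$. Fix $x_0\in\mathcal X\cap Q$ and an index $l$. Let $B$ be the ball with centre $x_0$ and radius $\rho$. For large $T$ we have $\chi((x-x_Q)/u)=1$ on $B$. Put
$$E=B\times J_l,\qquad S=B\times[0,1],\qquad\tau=\frac{\rho^2}{du^2},\qquad\eta=\tau|B|t,$$
and let $\phi_l$ be the uniform density on $E$. Note that $\eta\asymp\varepsilon_0|B|\asymp1/(T\varepsilon_0)\gtrsim1/T$.

Writing $J_l=(y_1,y_2]$, define
$$G_E=\int_B\{\hat F(x,y_2)-\hat F(x,y_1)\}\,dx,\qquad G_S=\int_B\hat F(x,1)\,dx .$$
The statistics $G_E$, $G_S$ and $G_S-G_E$ take values in $[0,1]$ and have degree at most $k$. Let $m_E$ and $m_S$ be the polynomials that Lemma 1 associates with the first two. Hold all parameters except $\theta=\theta_{Q,l}$ fixed in $\Theta$, and define
$$h(\theta)=m_E\big((1-\eta)f+\eta\phi_l\big)-\int_Ef .$$
This is a polynomial of degree at most $k$ on $\mathbb R^{d+2}$.

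*C. Positivity makes $h$ large at one point.* Let $v_0=(x_0-x_Q)/u$, and choose $\theta^*$ such that
$$a_{\theta^*}(v)=\chi(v)\big(|v-v_0|^2/d-\tau-1\big).$$
Then $|\theta^*|_\infty\le3$. The corresponding function (A.3) is non-negative outside $E$. On $E$ it equals $|x-x_0|^2/(du^2)-\tau\ge-\tau$. Since $\eta\phi_l=\tau$ on $E$, the function $(1-\eta)f+\eta\phi_l$ is a density, and $m_E$ is non-negative there. The mean of $|x-x_0|^2$ over $B$ is $d\rho^2/(d+2)$. Therefore
$$h(\theta^*)\ge-\int_Ef=\frac{2\eta}{d+2}. \tag{A.4}$$

*D. Extrapolation.* Every polynomial $\Pi$ of total degree at most $j$ satisfies
$$|\Pi(\theta^*)|\le C^j\operatorname{av}_\Theta|\Pi|, \tag{A.5}$$
where $\operatorname{av}$ denotes the average. To see this, expand $\Pi$ in products of Legendre polynomials that are orthonormal for the uniform law on $\Theta$. There are at most $(j+1)^{d+2}$ terms, and each basis polynomial is bounded by $C^j$ on $[-3,3]^{d+2}$.

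If $k\le\ell$, inequality (A.5) applies to $h$ itself. If $k>\ell$, apply Lemma 1(i) with $g$ the value of $(1-\eta)f+\eta\phi_l$ at $\theta=0$, and with $\delta$ its increment from $0$ to $\theta$. For $|\theta|_\infty\le3$ we have $\|\delta\|_1\lesssim u^{s+d}\le k^{-2}e^{-\ell}$. So for $i\ge2$ the homogeneous part of $h$ of degree $i$ is at most $(Ce^{-\ell})^i$ in modulus on this cube. For large $T$, truncating $h$ at degree $j$ thus causes an error of at most $e^{-\ell j/2}$, and $C^je^{-\ell j/2}\le T^{-2}$.

In both cases, (A.4), (A.5) and $\eta\gtrsim1/T$ give
$$\eta\le C^j\operatorname{av}_\Theta|h|, \tag{A.6}$$
after enlarging $C$.

*E. Accuracy makes $h$ small on average.* Now let all parameters lie in $\Theta$. Let $d_l^E$ and $d_l^S$ be the derivatives of $m_E$ and $m_S$ at $f$ in the direction $\phi_l-f$. Lemma 1(ii), applied to $G_E$ and to $G_S-G_E$, gives
$$-3k^2\sqrt{m_S(f)}\le d_l^E\le d_l^S+3k^2\sqrt{m_S(f)} .$$
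Using the first part of Lemma 1(ii) as well, we obtain
$$|h|\le\int_B\{e_f(x,y_1)+e_f(x,y_2)\}\,dx+\eta\big\{|d_l^S|+3k^2\sqrt{m_S(f)}+2k^4\eta\big\}. \tag{A.7}$$

The statistic $G_S$ does not depend on $l$, so we can bound all the $d_l^S$ together. Put
$$\xi=\sum_lt\,\operatorname{sign}(d_l^S)\,(\phi_l/f-1).$$
Differentiating the product density shows that
$$\sum_lt|d_l^S|=\mathbb E_f\Big[(G_S-|B|)\sum_{i=1}^T\xi(Z_i)\Big].$$
The variable $\xi(Z_i)$ is the centred version of a variable that is bounded by $2/|B|$ and vanishes unless $X_i\in B$. Let $q'=q/(q-1)\ge2$. Rosenthal's (1970) inequality and $T|B|\gtrsim1$ give
$$\Big\|\sum_i\xi(Z_i)\Big\|_{\mathscr L_{q'}}\lesssim(T\,\mathbb E\xi^2)^{1/2}+(T\,\mathbb E|\xi|^{q'})^{1/q'}\lesssim(T/|B|)^{1/2}.$$
Since $F(x,1)=1$, the inequalities of Hölder and Minkowski yield
$$\sum_lt|d_l^S|\lesssim(T/|B|)^{1/2}\int_Be_f(x,1)\,dx. \tag{A.8}$$

We now average (A.7) over $l$ and over $x_0\in\mathcal X$. By Fubini's theorem,
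$$\int_{\mathcal X}\int_Be_f(x,y)\,dx\,dx_0\le|B|\varepsilon,\qquad\int_{\mathcal X}m_S(f)\,dx_0\le|B| .$$
Also $k^4\eta\le k^4|B|\le k^2|B|^{1/2}$ by (A.2). Together with (A.8) and Jensen's inequality, these bounds show that for every $f$ in the support of the prior,
$$\operatorname{av}_{l,x_0}|h|\lesssim|B|\varepsilon+\eta\big\{\varepsilon(T|B|)^{1/2}+k^2|B|^{1/2}\big\}\lesssim\eta\big\{\varepsilon/\varepsilon_0+k^2\rho^{d/2}\big\}.$$

Integrate this over the prior, and compare it with (A.6) averaged over $l$, $x_0$ and the remaining parameters. We obtain
$$1\le C^j\big(\varepsilon/\varepsilon_0+k^2\rho^{d/2}\big).$$
By (A.2), $C^jk^2\rho^{d/2}\to0$. Hence $\varepsilon\ge C^{-j}\varepsilon_0/2$, and (A.1) completes the proof. Only the upper bound on the total mass was used. □

## B Proofs for Section 4

**Preliminary bounds.** Let $|g|\le1$ and $\bar g=\mathbb E|g(Z_0)|>0$. The covariance of $g(Z_0)$ and $g(Z_j)$ is at most $4M\bar g^2$ in modulus, by Assumption 1. It is also at most $4\alpha(j)$, by the covariance inequality for bounded strongly mixing variables. Use the first bound for $1\le j\le1/\bar g$, and the second with Assumption 2 for larger $j$. This gives
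$$\operatorname{Var}\Big(\frac1T\sum_ig(Z_i)\Big)\lesssim\bar g/T. \tag{B.1}$$

The kernel $A$ is symmetric, lies between $0$ and $b^{-d}$, vanishes for $|x-v|_\infty>2b$, and reproduces affine functions. Taylor's formula therefore gives
$$\|(I-A)g\|_\infty\lesssim b^2\|\nabla^2g\|_\infty .$$
For $|g|_s\le2L$ it also gives
$$\|K_ug-g\|_\infty\lesssim u^s,\qquad\|\nabla^2(K_ug-g)\|_\infty\lesssim u^{s-2}. \tag{B.2}$$
Applying the bound on $I-A$ to $g=K_u(\cdot-v)$, we find a constant $C_0$ such that
$$|H(x,v)|\le C_0u^{-d}\,\mathbf 1\{|x-v|_\infty\le2u\}. \tag{B.3}$$
Moreover $\int H(x,v)\,dx=1$, since $A$ and $K_u$ preserve integrals.

**Proof of Lemma 2.** The coefficient of $P$ in (4.1) is non-negative, because $\omega\le1/4$. Both $P(\cdot,1)$ and $\sum_JU_J$ integrate to one. Hence $\hat F$ is shape preserving. Its degree is at most $k$, since degrees add under multiplication.

The part of (4.1) that does not involve the corrections is $(1-\omega)P+\omega\sum_{J\subset[0,y]}U_J$. By (B.1) and (B.3), its standard deviation is $O((Tb^d)^{-1/2})$. For its bias we use the identity
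$$(1-\omega)Ag+\omega Hg-g=\omega(K_ug-g)+(1-\omega)(I-A)(K_ug-g).$$
For $g=F(\cdot,y)$ the right side is $O(b^2u^{s-2})$ by (B.2). Rounding $y$ down to a multiple of $t$ in the second summand of (4.1) adds $O(\omega t)$, and adds nothing when $y=1$.

The remaining terms of (4.1) are bounded in modulus by
$$\omega D(x)+\omega P\int D\le\omega D(x)+2\omega\int D+\tfrac12|P-\mathbb EP|,$$
since $\mathbb EP\le2$ and $\omega\int D\le1/2$. Minkowski's inequality gives (4.2). □

**Proof of Theorem 2.** It suffices to bound the $\mathscr L_2$ error uniformly in $(x,y)$. With $b\asymp T^{-1/(d+4)}$, the estimator $P$ has error $O(T^{-2/(d+4)})$. This settles bounded values of $k$, so we may assume that $k$ and $T$ are large.

*A. Common set-up.* Let $u$ be smaller than a suitable constant. Choose a dyadic $b$ and the reciprocal $t$ of an integer such that
$$b\asymp(Tu^{2(s-2)})^{-1/(d+4)},\qquad C_1u^s\le t\le2C_1u^s,$$
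where $C_1$ is fixed below. The first three terms of (4.2) are then of order
$$\varepsilon(u)=T^{-2/(d+4)}u^{d(s-2)/(d+4)}\asymp\omega t. \tag{B.4}$$

Let $M_J(x)=\int_Jf(x,y)\,dy$. Then $t/2\le M_J\le2t$ and $|M_J|_s\le2L$. Comparing $M_J$ with $K_wM_J$ for $w=t^{1/s}/8$ gives
$$\|\nabla^2M_J\|_\infty\lesssim tw^{-2}+w^{s-2}\lesssim t^{1-2/s}.$$
Therefore
$$\|HM_J-M_J\|_\infty\lesssim u^s+u^2t^{1-2/s}\lesssim C_1^{-2/s}t .$$
Fix $C_1$ so large that the left side is at most $t/4$. Then $\mathbb EU_J=HM_J\in[t/4,9t/4]$.

Write $U_J=U_J^+-U_J^-$, using the positive and negative parts of the kernel $H(x,v)$. By (B.1) and (B.3),
$$\mathbb EU_J^\pm\lesssim t,\qquad\operatorname{Var}U_J^\pm\lesssim t/(Tu^d).$$
For fixed $x$, let $\mathcal G_J$ be the event that both $U_J^\pm$ are within $t/16$ of their means. Then
$$\mathbb P(\mathcal G_J^c)\lesssim(Ttu^d)^{-1}, \tag{B.5}$$
and on $\mathcal G_J$ we have $t/8\le U_J\le4t$ and $U_J^++U_J^-\le C_2t$ for a constant $C_2$.

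*B. The bound $e^{-c\lambda}$.* For every integer $r\ge1$ and $a>0$,
$$z+a(1-z/a)^{2r}\ge0\qquad\text{for all }z\in\mathbb R. \tag{B.6}$$
This is clear for $z\ge0$, and for $z<0$ the second term is at least $a+|z|$. Take
$$D_J=4t\Big(1-\frac{U_J}{4t}\Big)^{2r},\qquad r=\lceil C\log(1/t)\rceil, \tag{B.7}$$
with $C$ such that $D_J\le4t(31/32)^{2r}\le t^2$ on $\mathcal G_J$. By (B.6), $U_J+D_J\ge0$. By (B.3), $D\le\exp\{C\log^2(1/u)\}$ for every sample.

Let $u=e^{-c_1\lambda}$. For a small enough constant $c_1$ we have $2r+1\le k$ and $D\le T^{1/(4d+16)}$. Since $u=T^{-o(1)}$, we have $\omega=T^{-2/(d+4)+o(1)}$. So the hypotheses of Lemma 2 hold. By (B.5) and a union bound,
$$\|D\|_{\mathscr L_2}\lesssim t+T^{1/(4d+16)}(Tt^2u^d)^{-1/2}\lesssim t .$$
The error is therefore $O(\varepsilon(u))=O(T^{-2/(d+4)}e^{-c\lambda})$.

*C. The polynomial bound.* Put $a_\pm=u^dU_J^\pm/C_0$ and $a=a_++a_-$, so that $0\le a\le1$ for every sample. Let $a_0=C_2tu^d/C_0$, which is at most one for small $u$. On $\mathcal G_J$ we have $a\le a_0$ and $a_+-a_-\ge a_0/(8C_2)$.

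Let $n=\lfloor a_0^{-1/2}\rfloor$ and define
$$\Gamma(a)=\frac{\sin^2(n\psi)}{\sin^2\psi},\qquad a=\sin^2\psi,\quad0\le\psi\le\pi/2 .$$
This is a polynomial in $a$ of degree $n-1$, with $\Gamma\ge0$ and $a\Gamma(a)\le1$ on $[0,1]$. If $a\le a_0$, then $n\psi\le\pi/2$, and hence $\Gamma(a)\ge4n^2/\pi^2\ge1/(\pi^2a_0)$.

Consider auxiliary independent variables $\zeta_1,\dots,\zeta_r$ that equal $\pm1$ with probabilities $a_\pm\Gamma(a)$ and equal $0$ otherwise. Define
$$W=2\Pr(\zeta_1+\dots+\zeta_r\le0),\qquad D_J=U_J^-W .$$
The probability is taken over the $\zeta_i$ only. Thus $W$ is a non-random polynomial of degree at most $rn$ in $(U_J^+,U_J^-)$. It has three properties.

- For every sample, $0\le W\le2$.
- If $U_J\le0$, then $a_+\le a_-$, so $W\ge1$ by comparison with a symmetric law. Consequently $U_J+D_J\ge0$ for every sample.
- On $\mathcal G_J$ the mean of $\zeta_i$ is at least $1/(8\pi^2C_2)$. Hoeffding's inequality gives $W\le t$ for $r=\lceil C\log(1/t)\rceil$.

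By the first property and (B.3), $\int D\le C$ for every sample. Lemma 2 therefore applies once $b/u$ is below a constant and $rn+2\le k$. Since $rn\lesssim u^{-(s+d)/2}\log(1/u)$, the degree condition holds for
$$u\ge u_k:=(C_3\log k/k)^{2/(s+d)},$$
with $C_3$ large. Splitting according to $\mathcal G_J$ and using (B.5), we get
$$\|D_J\|_{\mathscr L_2}\lesssim t^2+\|U_J^--\mathbb EU_J^-\|_{\mathscr L_2}+t\,\mathbb P(\mathcal G_J^c)^{1/2}\lesssim t^2+\{t/(Tu^d)\}^{1/2}.$$
Summing over $J$ gives $\|D\|_{\mathscr L_2}\lesssim t+(Ttu^d)^{-1/2}$.

For part (a) take $u=u_k$. Then $u^{-(s+d)}\le k^2$, and the computation (A.2) gives $k^4b^d\to0$. Hence $b/u\to0$ and $b^d\lesssim tu^d$. It follows that
$$\omega\|D\|_{\mathscr L_2}\lesssim\omega t+(Tb^d)^{-1/2}\lesssim\varepsilon(u_k).$$
Finally $\varepsilon(u_k)\asymp T^{-2/(d+4)}(\log k/k)^{2\gamma/(d+4)}$, which proves (a).

For part (b) take $u=\max\{u_k,C_4T^{-1/(2s+d)}\}$. Since $(b/u)^{d+4}\asymp(Tu^{2s+d})^{-1}$, the ratio $b/u$ is small enough when $C_4$ is large. For independent data, Bernstein's inequality improves (B.5) to
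$$\mathbb P(\mathcal G_J^c)\le4\exp(-cTtu^d)\le4\exp(-cu^{-s}).$$
As $D_J\le2C_0u^{-d}$ for every sample, we obtain $\|D_J\|_{\mathscr L_2}\lesssim t^2$, and so $\|D\|_{\mathscr L_2}\lesssim t$. The error is $O(\varepsilon(u))$. Since $\varepsilon(T^{-1/(2s+d)})=T^{-s/(2s+d)}$, this proves (b). □

## C Proofs for Section 5

**Proof of Proposition 1.** Take $u=T^{-1/(2s+d)}$ and $t$ as in Appendix B. Define $U_J$ with $K_u$ in place of $H$, and define $D_J$ by (B.7). By (B.6), the estimator
$$\tilde F(x,y)=\sum_{J\subset[0,y]}\{U_J(x)+D_J(x)\}$$
is non-negative and non-decreasing in $y$. Its degree is $2r=O(\log T)$.

Its linear part has bias $O(u^s+t)$ and standard deviation $O((Tu^d)^{-1/2})$, and both are $O(u^s)$. By (B.2), $\mathbb EU_J\in[t/4,9t/4]$ when $C_1$ is large. By Bernstein's inequality, $U_J\in[t/8,4t]$ outside an event of probability at most $2\exp(-cu^{-s})$. In that range $D_J\le t^2$, while $D_J\le\exp(C\log^2T)$ for every sample. Hence $\|D\|_{\mathscr L_2}\lesssim t\lesssim u^s$. □

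**Proof of Proposition 2.** We apply Lemma 2 with $t=1$ and $y=1$, so there is a single increment $U$. Let $u=2^{-n}$ and $b\asymp(Tu^{2(s-2)})^{-1/(d+4)}$. For $l_0\le l\le n$ put
$$V_l=\frac1T\sum_iK_{2^{-l}}(x-X_i).$$
Put $V_{n+1}=U$, and let $\delta_l=V_l-V_{l-1}$ for $l_0<l\le n+1$. By (B.1)–(B.3),
$$|\mathbb E\delta_l|\lesssim4^{-l},\qquad|\delta_l|\lesssim2^{ld},\qquad\operatorname{Var}\delta_l\lesssim2^{ld}/T .$$
Fix a constant $l_0\ge3$ such that $|\mathbb EV_{l_0}-F(x,1)|\le1/8$ and $|\mathbb E\delta_l|\le2^{-3l/2}/2$ for all $l>l_0$. Define
$$D=4\Big(1-\frac{V_{l_0}-1/8}4\Big)^{2r}+\sum_{l=l_0+1}^{n+1}2^{-l}(2^l\delta_l)^{2r_l},\qquad r=\lceil Cn\rceil,\quad r_l=\lceil sn/l\rceil .$$

We have $z+z^{2r_l}\ge-1$ for every real $z$. Together with (B.6) and $U=V_{l_0}+\sum_l\delta_l$, this gives
$$U+D\ge\tfrac18-\sum_{l>l_0}2^{-l}\ge0$$
for every sample. Since $lr_l\le(s+2)n$, we also have $D\le u^{-C_5}$ for every sample, with $C_5$ independent of $n$.

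Consider the event on which $|V_{l_0}-F(x,1)|\le1/4$ and $|\delta_l|\le2^{-3l/2}$ for all $l$. On this event the first term of $D$ is at most $4(31/32)^{2r}\lesssim u^s$, and $(2^l\delta_l)^{2r_l}\le u^s$ for each $l$. Thus $D\lesssim u^s$. By Chebyshev's inequality, the complement of the event has probability $O(u^{-d-3}/T)$. Hence
$$\|D\|_{\mathscr L_2}\lesssim u^s+u^{-C_5-(d+3)/2}\,T^{-1/2}.$$

Choose $u\asymp T^{-c_2}$ with a small constant $c_2>0$. Then $\|D\|_{\mathscr L_2}\lesssim u^s$, $b/u\to0$ and $\omega u^{-C_5}\to0$. Lemma 2 shows that $\hat f_X=\hat F(\cdot,1)$ is a density of degree $O(n)=O(\log T)$. Its error is of order
$$\varepsilon(u)\asymp T^{-2/(d+4)-c_2d(s-2)/(d+4)}. \qquad\square$$
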